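# The Optimal Width of Local Feedforward Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

A network is local if a learning step at one input has little effect on its output elsewhere. Weaver, Baird and Polycarpou measured localization by the reciprocal $L$ of the mean squared interference, and showed that sufficiently wide single-hidden-layer sigmoidal networks can make $L$ arbitrarily large. We determine the width required. For a class of input distributions that includes the uniform distribution on $[0,1]^n$, $n\ge2$, the best localization attainable with $N$ nodes is $(\Lambda+o(1))N$, where $\Lambda$ is given by a variational problem on hyperplane sections of the domain. We also replace the average by a guarantee for every pair of inputs. On the unit ball, keeping interference below $\epsilon$ at all distances of at least $r$ takes order $n/(r\epsilon^2)$ nodes, up to a factor $\log(1/\epsilon)$ that is absent in the plane. Either property can be combined with approximation of any continuous function at an additive cost in width.

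## 1 Introduction

Incremental training changes a network's output at inputs other than the one being trained, and can thereby erase earlier learning. A look-up table avoids this interference, but its size is exponential in the input dimension. A multi-layer perceptron (MLP) is much smaller, but each of its nodes is sensitive along a whole hyperplane. It is therefore natural to ask how many nodes an MLP must spend to become local.

Weaver, Baird and Polycarpou [1] introduced measures of interference and localization. They proved that a single-hidden-layer sigmoidal MLP, trained by back-propagation, can be made arbitrarily local while approximating a prescribed continuous function. They later developed a learning algorithm that promotes localization [2]. Their theorem is qualitative. For bounded densities, a lower bound on localization linear in the width can be extracted from its proof, but this does not say how well the best network can do. The theorem also concerns only an average. All the hyperplanes in their construction are parallel, so interference along those hyperplanes stays large at every width.

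In current terminology, interference is a normalized neural tangent kernel [3], and its decay with distance is related to local elasticity [4]. Lan and Mahmood [5] proved that the kernel vanishes, for a limiting bell-shaped activation, at pairs of inputs that are well separated by every hidden node. Van Deventer and Bosman [6] proved that a model with nonvanishing gradients needs exponentially many parameters if interference is to be exactly zero between all distant inputs. They also gave a small spline model that protects pairs of inputs differing substantially in every coordinate.

This paper strengthens the universal-localization theorem of [1] in two ways. First, it finds the asymptotically optimal localization, including the leading constant. On $[0,1]^n$ the constant is $16/9+O(1/n)$ per node, although each node has $n+2$ weights. Second, it shows that interference can be made small for all distant pairs at once with a width linear in $n$, and proves a lower bound that matches up to a logarithm. Thus the exponential cost found in [6] disappears once a positive tolerance is allowed. Both impossibility results allow arbitrary real weights. To our knowledge, neither result was previously known.

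Three devices are taken from [1]: large amplitudes, evenly spaced parallel sigmoids, and pairs of nodes whose outputs cancel. Sampling nodes to build a kernel is familiar from random features [7]. Our choice of directions for the worst-case bound follows the random arrangements of spherical zones in [8, 9]. The boundary of the domain is handled by the cap covering theorem of Bárány and Larman [10].

Section 2 gives the definitions. Section 3 states the two localization theorems, and Section 4 combines them with approximation. Section 5 lists what remains open. The localization theorems are proved in the appendices.

## 2 Measures of Interference and Localization

Let $\mathcal X\subset\mathbb R^n$ be compact, let $\sigma(u)=(1+e^{-u})^{-1}$, and consider the network

$$f(x,\mathbf w)=\sum_{i=1}^N a_i\sigma(u_i(x)),\qquad u_i(x)=b_i\cdot x-c_i. \tag{1}$$

All the weights $a_i,b_i,c_i$ are adjusted by gradient descent on the quadratic cost. The inner product of the weight gradients at two inputs is

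$$K(x,x')=\sum_i\sigma(u_i(x))\sigma(u_i(x'))+(1+x\cdot x')\sum_i a_i^2\sigma'(u_i(x))\sigma'(u_i(x')). \tag{2}$$

We write $E$ for expectation over independent inputs $x,x'$ with distribution $\mu$ on $\mathcal X$, and $|\cdot|$ for the Euclidean norm.

**Definition 1** (from [1]) *The interference at $x'$ due to learning at $x$, and the localization of the network, are*

$$\mathcal I(x,x')=\frac{K(x,x')}{K(x,x)},\qquad L=\frac1{E[\mathcal I^2]}.$$

Let $L_N$ be the supremum of $L$ over all networks with $N$ nodes. Theorem 1 of [1] says that $L_N$ is unbounded. The next definition does not depend on an input distribution.

**Definition 2** *A network is $(r,\epsilon)$-local on $\mathcal X$ if $|\mathcal I(x,x')|\le\epsilon$ for all $x,x'\in\mathcal X$ with $|x-x'|\ge r$.*

We record three facts about these measures. First, let $v(x)$ be the weight gradient scaled to unit length. By symmetry and the argument for the Welch bound [11],

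$$E[\mathcal I^2]\ge E[\mathcal I(x,x')\mathcal I(x',x)]=\|E[vv^T]\|_F^2\ge\frac1{(n+2)N}, \tag{3}$$

because $E[vv^T]$ has trace one and order $(n+2)N$. So localization never exceeds the number of weights.

Second, put

$$\gamma(x,x')=\frac{1+x\cdot x'}{1+|x|^2}.$$

Call $\sigma(u_i(x))$ and $\sigma'(u_i(x))$ the *step feature* and the *bump feature* of node $i$, and list all the features as $h_1,\dots,h_{2N}$. The *share* $p_l(x)$ of a feature is its term in $K(x,x)$ divided by $K(x,x)$. The shares are nonnegative and sum to one, and

$$\mathcal I(x,x')=\sum_{\text{steps}}p_l(x)\frac{h_l(x')}{h_l(x)}+\gamma(x,x')\sum_{\text{bumps}}p_l(x)\frac{h_l(x')}{h_l(x)}. \tag{4}$$

Third, suppose the amplitudes $a_i$ are not all zero, and multiply them by $A$. As $A\to\infty$, the interference converges uniformly on $\mathcal X\times\mathcal X$ to

$$\mathcal I^\infty(x,x')=\gamma(x,x')\,\frac{\sum_i a_i^2\sigma'(u_i(x))\sigma'(u_i(x'))}{\sum_i a_i^2\sigma'(u_i(x))^2}. \tag{5}$$

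It is therefore enough for a construction to control $\mathcal I^\infty$.

We use throughout that $\sigma'$ is even, decreases on $[0,\infty)$, and satisfies

$$\tfrac14e^{-|u|}\le\sigma'(u)\le e^{-|u|},\qquad |(\log\sigma')'|\le1. \tag{6}$$

## 3 The Width Required for Localization

Suppose that $n\ge2$, that $\mathcal X$ is a convex body (compact and convex, with nonempty interior), and that $\mu$ has a density $\rho$ that is continuous and positive on $\mathcal X$. For a unit vector $\theta$, let $\mu_{\theta,t}$ be $\rho$ times area measure on the section $\mathcal X\cap\{\theta\cdot x=t\}$, so that $\mu=\int\mu_{\theta,t}\,dt$. For a positive continuous function $\Phi$ on $\mathcal X$, put

$$Q_\Phi(\theta,t)=\iint\frac{\gamma(x,x')^2}{\Phi(x)^2}\,d\mu_{\theta,t}(x)\,d\mu_{\theta,t}(x').$$

**Definition 3** *A ridge cover is a finite family of unit vectors $\theta_j$ and continuous profiles $\varphi_j:\mathbb R\to[0,\infty)$ such that $\Phi(x)=\sum_j\varphi_j(\theta_j\cdot x)$ is positive on $\mathcal X$. Its cost $F$, and the localization constant $\Lambda$ of $\mu$, are*

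$$F=\sum_j\int\varphi_j(t)\,Q_\Phi(\theta_j,t)^{1/2}\,dt,\qquad \Lambda=\Big(\inf_{\text{ridge covers}}F\Big)^{-2}. \tag{7}$$

Neither the width nor the sigmoid appears in (7). Every cover gives a positive lower bound on $\Lambda$. In the other direction, with $z(x)=(1,x)/\sqrt{1+|x|^2}$,

$$\Lambda\le\min\Big\{n,\ \frac1{E[(z(x)\cdot z(x'))^2]}\Big\}. \tag{8}$$

To see this, note that $\gamma(x,x')\gamma(x',x)=(z(x)\cdot z(x'))^2$. Symmetrizing as in (3) gives $Q_\Phi(\theta,t)^{1/2}\ge\|Z_{\theta,t}\|_F$, where $Z_{\theta,t}=\int zz^T\Phi^{-1}d\mu_{\theta,t}$. Moreover,

$$\sum_j\int\varphi_j(t)Z_{\theta_j,t}\,dt=E[zz^T].$$

The triangle inequality gives $F\ge\|E[zz^T]\|_F$, which is the second bound. Each $Z_{\theta,t}$ annihilates $(-t,\theta)$ and so has rank at most $n$. Hence $\|Z_{\theta,t}\|_F\ge n^{-1/2}\operatorname{tr}Z_{\theta,t}$, and $F\ge n^{-1/2}$.

**Example 1:** Let $\mu$ be uniform on $[0,1]^n$, the domain used in [1]. A single constant profile in the first coordinate direction has cost

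$$F=\int_0^1E[\gamma^2\mid x_1=x_1'=t]^{1/2}\,dt.$$

The quantities $(1+x\cdot x')/n$, $(1+|x|^2)/n$ and $(1+|x'|^2)/n$ have means $1/4$, $1/3$ and $1/3$ up to $O(1/n)$, and variances $O(1/n)$. This holds with or without the conditioning, uniformly in $t$. Fixed deviations have exponentially small probability by Hoeffding's inequality, and $\gamma^2\le n+1$. A second-order Taylor expansion shows that the conditional expectation above and the expectation in (8) both equal $9/16+O(1/n)$. Therefore $\Lambda=16/9+O(1/n)$. $\diamond$

**Example 2:** Translate the cube to $[-\frac12,\frac12]^n$ and use the same cover. With $y=(x_2,\dots,x_n)$, averaging first over $x'$ and then expanding as before gives

$$E[\gamma^2\mid x_1=x_1'=t]\le E\,\frac{2+|y|^2/12}{(1+|y|^2)^2}=\frac1n+O(n^{-2}).$$

Together with (8), this gives $n-O(1)\le\Lambda\le n$. $\diamond$

The first theorem identifies $\Lambda$ as the optimal localization per node.

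**Theorem 1** *(Optimal Localization) Let $n\ge2$, and let $\mu$ have a continuous positive density on a convex body $\mathcal X\subset\mathbb R^n$.*

*(a) We have $\liminf_{N\to\infty}L_N/N\ge\Lambda$.*

*(b) If $1+x\cdot x'>0$ for all $x,x'\in\mathcal X$, then*

$$\lim_{N\to\infty}\frac{L_N}{N}=\Lambda. \tag{9}$$

*In this case, the least number of nodes for which $L>M$ is attainable is $(1+o(1))M/\Lambda$ as $M\to\infty$.*

Appendix A contains the proof. The condition in (b) holds for every domain in the nonnegative orthant or in the open unit ball.

The examples now show a large effect of centering the inputs. On $[0,1]^n$, the best wide networks gain about $16/9$ in localization per node when $n$ is large. On the centered cube they gain $n+O(1)$ per node, by part (a) and (3).

A small average still allows large interference between particular distant inputs. How many nodes are needed to exclude this as well?

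**Theorem 2** *(Uniform Localization) There are absolute constants $c,C,\epsilon_0>0$ such that the following hold for $0<r\le\frac12$ and $0<\epsilon\le\epsilon_0$.*

*(a) For every $n\ge1$ and $R\ge1$, some network with*

$$N\le CR^3\,\frac{n\log(R/\epsilon)}{r\epsilon^2} \tag{10}$$

*nodes is $(r,\epsilon)$-local on the ball $\{|x|\le R\}$ and satisfies $|\mathcal I|\le CR$ throughout that ball. For $n=2$ the logarithm can be omitted.*

*(b) For every $n\ge2$, a network that is $(r,\epsilon)$-local on the unit ball has*

$$N\ge c\,\frac{n}{r\epsilon^2}. \tag{11}$$

Appendix B contains the proof. The lower bound is a product of two factors. Each input must be served by order $n/\epsilon$ nodes, and each node can serve only a fraction of order $r\epsilon$ of the inputs.

For every distribution on the ball, the network in (a) satisfies

$$E[\mathcal I^2]\le\epsilon^2+C^2R^2\Pr(|x-x'|<r).$$

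Letting $r,\epsilon\to0$ gives a single sequence of networks for which $L\to\infty$ under every atomless distribution on the ball. In particular, Theorem 2 contains the universal-localization theorem of [1].

## 4 Localization and Approximation

We next ask what localization costs when the network must also represent a target. Given a continuous function $g^*$ on $\mathcal X$ and $\zeta>0$, let $N_0$ be the least width at which

$$\max_{x\in\mathcal X}|f(x,\mathbf w)-g^*(x)|<\zeta \tag{12}$$

is attainable. It is finite because the networks (1) are dense in $C(\mathcal X)$ [12, 13].

**Theorem 3** *(a) Under the hypotheses of Theorem 1(b), the least width $N$ at which (12) and $L>M$ can hold together satisfies*

$$\max\Big\{N_0,\ (1-o(1))\frac M\Lambda\Big\}\le N\le N_0+(2+o(1))\frac M\Lambda.$$

*Here $M\to\infty$, and the $o(1)$ terms do not depend on $g^*$ or $\zeta$.*

*(b) Let $\mathcal X$ be the unit ball, $n\ge2$, and let $r,\epsilon$ be as in Theorem 2. The least width $N$ of an $(r,\epsilon)$-local network satisfying (12) obeys*

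$$\max\Big\{N_0,\ \frac{cn}{r\epsilon^2}\Big\}\le N\le N_0+\frac{Cn\log(1/\epsilon)}{r\epsilon^2},$$

*with absolute constants. For $n=2$ the logarithm can be omitted.*

**Proof.** The lower bounds follow from Theorems 1 and 2 and the definition of $N_0$.

For the upper bounds we use the cancellation device of [1]. Start with an $N_0$-node network satisfying (12). Given a second network with $N_1$ nodes, append two copies of each of its nodes, with amplitudes $Aa_i$ and $-Aa_i$. The output is unchanged. The kernel (2) becomes

$$2A^2(1+x\cdot x')\sum_{i=1}^{N_1}a_i^2\sigma'(u_i(x))\sigma'(u_i(x'))$$

plus a bounded term independent of $A$. As $A\to\infty$, the interference therefore converges uniformly to the function $\mathcal I^\infty$ of the second network.

Appendix A supplies a second network with $E[(\mathcal I^\infty)^2]<1/M$ and $N_1\le(1+o(1))M/\Lambda$. Appendix B supplies one with $|\mathcal I^\infty|\le\epsilon/2$ at distances of at least $r$, whose width is bounded as in Theorem 2(a). In either case, a sufficiently large $A$ completes the proof. $\diamond$

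## 5 Conclusion

We have found the asymptotically optimal width for mean-square localization, and the optimal width for worst-case localization up to a factor $\log(1/\epsilon)$. The latter is linear in both the input dimension and the resolution $1/r$.

Three gaps remain. We have not proved (9) when $1+x\cdot x'$ can be nonpositive, nor determined the constant for $n=1$. We do not know whether the factor 2 in Theorem 3(a) is necessary. We also do not know how much of the logarithm in (10) is needed for $n\ge3$. As in [1], the results describe interference at a chosen weight vector, and do not assert that training finds such weights.

## Appendix A: Proof of Theorem 1

Constants in this appendix may depend on $\mathcal X$, $\rho$ and $n$.

The measures $\mu_{\theta,t}$ have uniformly bounded mass. They are weakly continuous in $(\theta,t)$ except possibly at supporting hyperplanes of $\mathcal X$. Indeed, any other hyperplane meets $\partial\mathcal X$ in a set of zero area, so one can parametrize nearby hyperplanes by rigid motions and apply dominated convergence.

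### A.1 Construction

Fix $0<\eta<1$ and a ridge cover with $m$ profiles, sum $\Phi$ and cost $F$. Constants may also depend on these. Put $R=1+\max_{\mathcal X}|x|$ and $F_\eta=F+2Rm\eta$. Then

$$q_j(t)=\frac{\varphi_j(t)Q_\Phi(\theta_j,t)^{1/2}+\eta}{F_\eta},\qquad |t|\le R,$$

is a probability density for a pair $(j,t)$.

Let $\delta=N^{-3/4}$, $\tau=1/\log N$ and $\kappa=\int(\sigma')^2$. Draw $(j,t)$ from $q$, and then draw $\theta$ uniformly from the unit vectors within distance $\tau$ of $\theta_j$. Define a node by

$$b=\theta/\delta,\qquad c=t/\delta,\qquad a^2=\frac{\varphi_j(t)}{\kappa\delta\,q_j(t)},\qquad a\ge0.$$

Write $\psi(x)=a\sigma'(b\cdot x-c)$, and let $\mathbb E$ denote expectation over nodes. Then

$$\psi(x)^2=\frac{\varphi_j(t)}{q_j(t)}\,\omega_\delta(\theta\cdot x-t),\qquad \omega_\delta(s)=\frac{\sigma'(s/\delta)^2}{\kappa\delta},$$

and $\omega_\delta$ is an approximate identity. Take $N$ independent nodes and put $S(x,x')=N^{-1}\sum_i\psi_i(x)\psi_i(x')$, so that $\mathcal I^\infty(x,x')=\gamma(x,x')S(x,x')/S(x,x)$.

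*The denominator.* Continuity of the profiles gives $\mathbb E\psi(x)^2\to\Phi(x)$ uniformly on $\mathcal X$. Also $0\le\psi^2\le C/\delta$, so $\psi(x)^2$ has variance at most $C/\delta$. By Bernstein's inequality, any fixed deviation of $S(x,x)$ from its mean has probability at most $2e^{-cN^{1/4}}$.

The function $S(x,x)$ is $C\delta^{-2}$-Lipschitz. A union bound over a net of mesh $N^{-2}$, which has $O(N^{2n})$ points, shows that with probability tending to one

$$S(x,x)\ge(1-\eta)\Phi(x)\quad\text{for all }x\in\mathcal X. \tag{13}$$

*The numerator.* Independence gives

$$\mathbb E S(x,x')^2\le\frac1N\,\mathbb E[\psi(x)^2\psi(x')^2]+\big(\mathbb E[\psi(x)\psi(x')]\big)^2. \tag{14}$$

For each $j$, only two values of $t$ give supporting hyperplanes with normal $\theta_j$. Continuity of the sections and dominated convergence therefore yield

$$\mathbb E\iint\frac{\gamma^2\,\psi(x)^2\psi(x')^2}{\Phi(x)^2}\,d\mu\,d\mu\ \longrightarrow\ \sum_j\int_{-R}^R\frac{\varphi_j(t)^2}{q_j(t)}Q_\Phi(\theta_j,t)\,dt\le F_\eta F.$$

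For the second term of (14), (6) gives $\int\sigma'(u-s)\sigma'(v-s)\,ds\le2e^{-|u-v|/2}$. Given $j$, the law of $\theta$ is at most $C\tau^{1-n}$ times the uniform law on the sphere. Under the uniform law, $\Pr(|\theta\cdot e|\le s)\le Cs$ for every unit vector $e$, since $n\ge2$. Hence

$$\mathbb E[\psi(x)\psi(x')]\le C\tau^{1-n}\min\Big\{1,\frac\delta{|x-x'|}\Big\}\le C\tau^{1-n}\Big(\frac\delta{|x-x'|}\Big)^{3/4}.$$

As $E|x-x'|^{-3/2}<\infty$, the square of this bound has integral $O(\tau^{2-2n}N^{-9/8})=o(1/N)$.

It follows that $V=\iint\gamma^2S(x,x')^2\Phi(x)^{-2}\,d\mu\,d\mu$ satisfies $\mathbb EV\le(F_\eta F+o(1))/N$. Because $V\ge0$ and (13) has probability $1-o(1)$, some outcome satisfying (13) also has $V\le(F_\eta F+o(1))/N$. For that outcome,

$$E[(\mathcal I^\infty)^2]\le\frac{F_\eta F+o(1)}{(1-\eta)^2N}.$$

Since $\eta$ and the cover were arbitrary, there are $N$-node networks with $E[(\mathcal I^\infty)^2]\le(1+o(1))/(\Lambda N)$. By (5), this proves (a).

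### A.2 Optimality

Assume now that $\gamma_0=\min\gamma>0$. Since $\gamma(x,x)=1$, we have $\gamma_0\le1$, and (4) gives

$$\mathcal I(x,x')\ge\gamma_0\sum_lp_l(x)\frac{h_l(x')}{h_l(x)}. \tag{15}$$

For each $N$, choose a network with $E[\mathcal I^2]\le(1+1/N)/L_N$. By (a), this is $O(1/N)$. We convert these networks into ridge covers.

**Step 1: $K(x,x)/N\to\infty$ in $\mu$-probability.**

Fix $D>0$, and let $U=\{x\in\mathcal X:K(x,x)\le DN\}$. Fix a small $\ell>0$, put $\beta=\ell^{n+1}$, and divide space into a grid of cubes of side $\ell$. Call a cube *heavy* if its intersection with $U$ has measure at least $4\beta$. Call a point of $\mathcal X$ *deep* if, for every $e\in\{-1,1\}^n$, some translate of its cube by $j\ell e$, with $j$ a positive integer, is heavy.

The cubes that are not heavy contain a part of $U$ of measure $O(\beta\ell^{-n})=O(\ell)$. For each $e$, only $O(\ell^{1-n})$ diagonal lines of cubes meet $\mathcal X$, and each has at most one last heavy cube. So the points of $U$ that are not deep have measure at most $C\ell$, with $C$ independent of $N$ and $\ell$.

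If $x$ is deep, choosing $e$ to match the signs of the coordinates of $b_i$ gives

$$\mu\{x'\in U:u_i(x')\ge u_i(x)\}\ge4\beta\quad\text{for every }i. \tag{16}$$

Call node $i$ *exceptional* if $\int_U\sigma(u_i)\,d\mu>\beta$. By (2) and positivity,

$$\sum_i\Big(\int_U\sigma(u_i)\,d\mu\Big)^2\le DN\,E[\mathcal I]=O(\sqrt N).$$

For fixed $D$ and $\ell$ there are therefore $O(\sqrt N)$ exceptional nodes. Multiplying (15) by the same inequality with $x,x'$ exchanged, and keeping the diagonal terms, gives

$$\gamma_0^2\sum_l(Ep_l)^2\le E[\mathcal I(x,x')\mathcal I(x',x)]\le E[\mathcal I^2]=O(1/N).$$

By Cauchy–Schwarz, the total share $P(x)$ of the features of exceptional nodes has mean $O(N^{-1/4})$.

For any other node, $\mu(U\cap\{u_i\ge0\})\le2\beta$. If $x$ is deep, (16) then shows that $u_i(x)\le u_i(x')<0$ on a set of $x'$ of measure at least $2\beta$. On that set, both features of the node are at least as large as at $x$. By (15),

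$$\int\mathcal I(x,x')\,d\mu(x')\ge2\beta\gamma_0(1-P(x))\quad\text{for deep }x.$$

The deep points thus have measure at most $EP+E[\mathcal I]/(2\beta\gamma_0)$, which tends to zero. Hence $\limsup_N\mu(U)\le C\ell$. Since $\ell$ was arbitrary, the claim follows.

**Step 2: Removing the boundary.**

A *cap* is the intersection of $\mathcal X$ with a closed half-space. Let $\mathcal X(v)$ be the union of all caps of volume at most $v$. The economic cap covering theorem [10] has the following consequence: for all sufficiently small $v$, the set $\mathcal X(v)$ is covered by finitely many caps whose volumes sum to at most $C_n\operatorname{vol}\mathcal X(v)$.

As $v\downarrow0$, the sets $\mathcal X(v)$ decrease to $\partial\mathcal X$. Fix $0<\eta<1$. Taking $v$ small and enlarging the caps slightly, we obtain finitely many open half-spaces $H_j=\{\nu_j\cdot x>s_j\}$, with $|\nu_j|=1$, that cover $\partial\mathcal X$ and satisfy $\sum_j\mu(H_j)<\eta$. The remainder $\mathcal X_0=\mathcal X\setminus\bigcup_jH_j$ is a convex body in the interior of $\mathcal X$. It does not depend on $N$.

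**Step 3: The cost of a steep node.**

Put $k(x)=K(x,x)/(1+|x|^2)$. For a node with $a\ne0$ and $b\ne0$, set $\theta=b/|b|$ and

$$\varphi(t)=a^2\sigma'(|b|t-c)^2,\qquad T=\iint\frac{\gamma(x,x')^2\,\varphi(\theta\cdot x)\varphi(\theta\cdot x')}{k(x)^2}\,d\mu\,d\mu.$$

Let $J$ be the interval $\{\theta\cdot x:x\in\mathcal X_0\}$. We claim that there is a threshold $B>0$, independent of the network, such that $|b|\ge B$ implies

$$\int_J\varphi(t)Q_k(\theta,t)^{1/2}dt\le\sqrt{(1+\eta)T}. \tag{17}$$

Let $\Gamma(x,t)=\int\gamma(x,x')^2d\mu_{\theta,t}(x')$. The hyperplanes meeting $\mathcal X_0$ form a compact family, and all of them meet the interior of $\mathcal X$. So for $x\in\mathcal X$ and $t\in J$, the function $\Gamma$ is bounded above, bounded away from zero, and uniformly continuous, all uniformly in $\theta$.

Let $W=\int_J\varphi$, and let $\pi$ be the probability measure with density $\varphi/W$ on $J$. Let $t_*$ be the point of $J$ nearest to $c/|b|$. By (6), the density of $\pi$ is at most

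$$\frac{16\,e^{-2|b||t-t_*|}}{\int_Je^{-2|b||s-t_*|}ds}.$$

The length of $J$ is at least the minimal width of $\mathcal X_0$. Thus $\pi$ concentrates at $t_*$ as $|b|\to\infty$, uniformly in $a,c,\theta$. Define

$$\bar\Gamma(x)=\int\Gamma(x,t)\,d\pi(t),\qquad \Xi(t)=\max_{x\in\mathcal X}\frac{\Gamma(x,t)}{\bar\Gamma(x)}.$$

The properties of $\Gamma$ give $\int\Xi\,d\pi\le1+\eta$ once $|b|$ exceeds a uniform threshold $B$.

For $t\in J$ we have $Q_k(\theta,t)\le\Xi(t)\int\bar\Gamma k^{-2}d\mu_{\theta,t}$. By Cauchy–Schwarz, the square of the left side of (17) is at most

$$\Big(\int\Xi\,d\pi\Big)\int\frac{\varphi(\theta\cdot x)\,W\bar\Gamma(x)}{k(x)^2}\,d\mu(x).$$

The last integral is at most $T$, because $W\bar\Gamma(x)\le\int\gamma(x,x')^2\varphi(\theta\cdot x')\,d\mu(x')$. This proves (17).

Call a node *steep* if $a_i\neq0$ and $|b_i|\ge B$. Squaring (2) and dropping nonnegative terms gives

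$$\sum_{\text{steep}}T_i\le E[\mathcal I^2]. \tag{18}$$

**Step 4: Assembling the cover.**

Let $\lambda$ be the maximum over $\mathcal X$ of the sum of $a_i^2\sigma'(u_i(x))^2$ over the remaining nodes, and let $\Delta$ be the diameter of $\mathcal X$. By (6), the bump of a node with $|b_i|<B$ varies on $\mathcal X$ by a factor of at most $e^{B\Delta}$. Hence

$$\mathcal I(x,x')\ge\gamma_0e^{-3B\Delta}\,\lambda/k(x).$$

Together with Step 1, this shows that

$$(N+\lambda)/k(x)\to0\quad\text{in probability}. \tag{19}$$

Form a ridge cover from three groups of profiles:

1. the pairs $(\theta_i,\varphi_i)$ of the steep nodes;
2. the constant profile $N+\lambda$, in any direction;
3. the profiles $A\max\{t-s_j,0\}$ in the directions $\nu_j$.

Its sum $\Phi$ is at least $k$, because the step features contribute at most $N$ to $k$. Every member $(\theta,\varphi)$ of the cover satisfies

$$\varphi(t)Q_\Phi(\theta,t)^{1/2}\le\gamma_1\Big(\mu_{\theta,t}(\mathcal X)\int\frac{\varphi(t)^2}{\Phi^2}\,d\mu_{\theta,t}\Big)^{1/2},\qquad\gamma_1=\max\gamma. \tag{20}$$

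Since $\varphi\le\Phi$ on each section, the third group costs at most $\gamma_1\sum_j\mu(H_j)\le\gamma_1\eta$. By (20) and Cauchy–Schwarz, the constant profile costs at most

$$\gamma_1\big\|\min\{1,(N+\lambda)/k\}\big\|_{L^2(\mu)},$$

which is $o(1)$ by (19). Neither bound depends on $A$.

Now let $A\to\infty$ with $N$ fixed. Then $\Phi\to\infty$ outside $\mathcal X_0$, so $Q_\Phi\to0$ on every hyperplane that misses $\mathcal X_0$. On all hyperplanes, $Q_\Phi\le Q_k$. By dominated convergence, (17) and (18), the limiting cost of the first group is at most

$$\sum_{\text{steep}}\sqrt{(1+\eta)T_i}\le\sqrt{(1+\eta)N\,E[\mathcal I^2]}.$$

Adding the three groups gives

$$\Lambda^{-1/2}\le\sqrt{(1+\eta)(N+1)/L_N}+\gamma_1\eta+o(1).$$

Letting $N\to\infty$ and then $\eta\to0$ proves $\limsup L_N/N\le\Lambda$. With (a), this is (9). The assertion about the least width follows from (9) and (3).

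## Appendix B: Proof of Theorem 2

All constants in this appendix are absolute.

### B.1 Construction

Put $\eta=\epsilon/(2400R)$. We first find vectors $g_1,\dots,g_m$ such that every unit vector $v$ satisfies

$$\#\{j:|g_j\cdot v|\le5\}\ge\frac m2,\qquad \sum_je^{-|g_j\cdot v|/\eta}\le5\eta m. \tag{21}$$

Take $m=\lceil C_1n\eta^{-1}\log(1/\eta)\rceil$ independent standard Gaussian vectors. The matrix with these rows has norm greater than $\sqrt m+\sqrt n+s$ with probability at most $2e^{-s^2/2}$ [14]. So, with probability at least $1-2e^{-m/2}$,

$$\sum_j(g_j\cdot y)^2\le9m|y|^2\quad\text{for all }y. \tag{22}$$

This implies the first condition in (21).

For fixed $v$, the variables $e^{-|g_j\cdot v|/\eta}$ are independent, lie in $[0,1]$, and have mean at most $\eta$. By Chernoff's bound, their sum exceeds $2\eta m$ with probability at most $e^{-\eta m/3}$. The sphere has an $\eta^2$-net of at most $(3/\eta^2)^n$ points. For large $C_1$ there is therefore an outcome satisfying (22) for which the sum is at most $2\eta m$ on the whole net. By (22) and Cauchy–Schwarz, moving $v$ a distance $\eta^2$ changes the sum by at most $\eta^{-1}\cdot3m\eta^2=3\eta m$. This proves (21).

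When $n=2$, take instead $m=\lceil1/\eta\rceil$ unit vectors at angles $\pi j/m$. The first condition is immediate. The sum in the second is at most $2\sum_{l\ge0}e^{-2l/(m\eta)}<4\le5\eta m$.

Now put $\delta=r\eta/2$. Use the nodes

$$\sigma(g_j\cdot x/\delta-i),\qquad 1\le j\le m,\quad i\in\mathbb Z,\quad |i|\le\lceil5R/\delta\rceil,$$

all with amplitude one. Their number is $O(mR/(r\eta))$, which gives the stated bounds on the width.

Let $|x|,|x'|\le R$. For at least $m/2$ indices $j$, one of these nodes has argument in $[-\frac12,\frac12]$ at $x$. Since $\sigma'(\frac12)^2>1/20$, the denominator in (5) is at least $m/40$.

By (6), Cauchy–Schwarz and the bound $\sum_{i\in\mathbb Z}e^{-|u-i|}<3$,

$$\sum_{i\in\mathbb Z}\sigma'(u-i)\sigma'(u'-i)\le3e^{-|u-u'|/2}.$$

The numerator in (5) is therefore at most $3\sum_je^{-|g_j\cdot(x-x')|/(r\eta)}$. This never exceeds $3m$, and by (21) it is at most $15\eta m$ when $|x-x'|\ge r$.

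Finally, $|\gamma|\le\sqrt{1+R^2}\le2R$. Thus $|\mathcal I^\infty|\le240R$ everywhere, and

$$|\mathcal I^\infty(x,x')|\le1200R\eta=\epsilon/2\quad\text{for }|x-x'|\ge r.$$

Multiplying the amplitudes by a sufficiently large factor proves (a).

### B.2 Lower bound

Consider an $(r,\epsilon)$-local network on the unit ball. If $|x|\le\frac12$ and $|v|=1$, then $x+rv$ lies in the ball and $\gamma(x,x+rv)\ge2/5$. By (4),

$$\sum_lp_l(x)\frac{h_l(x+rv)}{h_l(x)}\le3\epsilon. \tag{23}$$

Call feature $l$ *sharp at $x$* if the average of $h_l(x+rv)/h_l(x)$ over uniformly distributed unit vectors $v$ is at most $12\epsilon$.

*Many features are sharp at each point.* Averaging (23) over $v$ shows that the features that are not sharp have total share at most $1/4$.

Given any $n-1$ or fewer features, choose $v$ orthogonal to their weight vectors $b_i$. Their ratios in (23) equal one, so their shares sum to at most $3\epsilon$. We may assume $3\epsilon\le1/4$. Discard the $n-1$ features with the largest shares. Each remaining feature has share at most $3\epsilon/(n-1)$, and the remaining sharp features have total share at least $1/2$. Hence

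$$\#\{l:\ l\text{ is sharp at }x\}\ge\frac{n-1}{6\epsilon}\qquad\text{for all }|x|\le\tfrac12. \tag{24}$$

*Each feature is sharp at few points.* For a step feature, or a bump feature with $b_i=0$, the ratio is at least one for at least half of the directions. Such a feature is never sharp if $\epsilon<1/24$.

For any other bump feature, put $\theta=b_i/|b_i|$, and let $d$ be the distance from $x$ to the hyperplane $\{u_i=0\}$. The ratio is at least one whenever $|u_i(x+rv)|\le|u_i(x)|$. This holds when $\theta\cdot v$ lies in an interval of length $2d/r$ with one endpoint at zero.

The density of $\theta\cdot v$ is $\alpha_n(1-s^2)^{(n-3)/2}$, where $\alpha_n$ lies between two absolute positive multiples of $\sqrt n$. It is therefore at least $c_0\sqrt n$ for $|s|\le n^{-1/2}$. So the average ratio is at least

$$c_0\min\{1,\ 2d\sqrt n/r\}.$$

If $12\epsilon_0<c_0$, sharpness forces $d\le6\epsilon r/(c_0\sqrt n)$.

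Now let $x$ be uniform on the ball of radius $\frac12$. The density of $\theta\cdot x$ is at most $C\sqrt n$, so each of the $N$ bump features is sharp with probability at most $C'r\epsilon$. Averaging (24) gives

$$C'Nr\epsilon\ge\frac{n-1}{6\epsilon},$$

which proves (11).
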